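\documentclass{siamltex}
\usepackage{amsmath,amsfonts,amssymb}

\def\CC{\mathbb{C}}
\def\bone{\mathbf 1}
\def\ba{{\pmb \alpha}}
\def\Range{{\rm Range}}
\def\dist{{\rm dist}}
\def\sep{{\rm sep}}
\newcommand{\Ham}{\mathcal{H}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\Res}{\mathcal{R}}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{A short analysis of the Cayley subspace iteration for the algebraic
Riccati equation\thanks{Version of January 2027.}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lin and Simoncini approximate the stabilizing solution of
$A^*X+XA-XFX+G=0$ by a subspace iteration with Cayley transforms of the
Hamiltonian matrix. We prove their convergence bound by following a single
vector, under their hypotheses of no breakdown and of an admissible starting
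space. The constant printed in their 2013 preprint needs a correction, as a
scalar example shows. Our bound holds for every admissible initial matrix, and
it implies the printed one whenever that matrix is singular, hence for all low
rank starting guesses. For $A$ stable, $G$ of rank one, a zero initial matrix
and a full rank rational Krylov basis, we also obtain their criterion for the
iterate to be a Galerkin approximation from one partial fraction expansion.
\end{abstract}

\begin{keywords}
Riccati equation, subspace iteration, spectral projector, rational Krylov subspace
\end{keywords}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{A short analysis of the Cayley subspace iteration}{A short analysis of the Cayley subspace iteration}

\section{Introduction}
This paper concerns an iterative method for the algebraic Riccati equation
\begin{equation}\label{eqn:main}
A^*X+XA-XFX+G=0,
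\end{equation}
with $A,F,G\in\CC^{n\times n}$ and $F,G$ Hermitian. Throughout, the Hamiltonian
matrix
$$
\Ham=\begin{bmatrix}A&-F\\-G&-A^*\end{bmatrix}
$$
has no eigenvalue on the imaginary axis, and (\ref{eqn:main}) has a stabilizing
solution $X_+$. The columns of $[I;X_+]$ then span the invariant subspace of
$\Ham$ for the eigenvalues in the left half-plane \cite{LR}.

Lin and Simoncini \cite{LS} compute $X_+$ by a subspace iteration with Cayley
transforms of $\Ham$. Their analysis has two main results.\footnote{Theorem
numbers and quoted statements refer to the arXiv version of \cite{LS} dated
July 10, 2013. We make no claim about the text of the journal version.}
The convergence theorem \cite[Theorem 4.1]{LS} bounds the distance between the
computed and the exact subspaces. The second result \cite[Theorem 6.4]{LS}
tells when the iterate is the Galerkin approximation on a rational Krylov
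subspace, extending a property of ADI for the Lyapunov equation \cite{DKS}.

The convergence theorem is proved in \cite{LS} by adapting the argument of Golub
and Van Loan \cite[Theorem 7.3.1]{GVL}. One block diagonalizes $\Ham$, follows a
basis of the current space through the iteration, shows that a block of this
basis stays invertible, and estimates the inverse. Watkins and Elsner \cite{WE}
give a general theory of subspace iteration with varying shifts. They treat block
diagonal matrices first and then apply a similarity, whose condition number
enters the constant. For the zero initial matrix, convergence has also been
derived from an optimal control problem \cite{MOR}, and error formulas involving
the dual Riccati equation are available \cite{GL}.

The Galerkin criterion rests on a closed form of the iterate. This is reached in
\cite{LS} through a low rank recursion, changes of basis and an induction on the
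entries of a small matrix. Another route combines the equivalence of the method
with quadratic ADI and RADI \cite{BBKS} and the uniqueness theory of Bertram and
Fa{\ss}bender \cite{BF}.

Our purpose is to give a simpler proof of the convergence theorem. We pull one
unit vector of the current space back to the starting space and apply three
inequalities. No block diagonalizing basis is needed, and no block of an iterate
is inverted. The mechanism, a growing stable component against a decaying
unstable one, is that of \cite{GVL,WE}. Following a single vector by means of the
spectral projector is also a known device: Saad \cite[Theorem 5.2]{Saad} uses it
for individual eigenvectors. Applied to an arbitrary vector of the current space,
it yields the whole bound at once.

One qualification is necessary. The inequality printed in \cite[Theorem 4.1]{LS}
is false for some nonsingular initial matrices, because a factor is lost in its
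proof. Under the same hypotheses, our Theorem~\ref{th:conv} implies the
inequality with that factor restored, for every initial matrix. It also implies
the printed inequality for every singular initial matrix, which covers the zero
matrix and all low rank choices. In section~\ref{sec:gal} we treat the Galerkin
criterion as well, in the setting of \cite[Theorem 6.4]{LS}. No result of
\cite{LS} is used in either proof.

We write $\|\cdot\|$ for the Euclidean norm and the matrix norm it induces,
$\|\cdot\|_F$ for the Frobenius norm, and $\sigma(M)$ for the spectrum of $M$.
The open left and right half-planes are $\CC_-$ and $\CC_+$, and $M$ is stable
if $\sigma(M)\subset\CC_-$. The symbols $\succ$ and $\succeq$ refer to the
ordering of Hermitian matrices, and $[M;N]$ stacks $M$ above $N$.

\section{The subspace iteration as a rational function}
Let $X_0\in\CC^{n\times n}$, and let $\alpha_1,\alpha_2,\ldots\in\CC_+$ be shifts
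for which $\Ham+\alpha_kI$ is nonsingular. The iteration of \cite{LS} is
\begin{equation}\label{eqn:iter}
\begin{bmatrix}M_k\\N_k\end{bmatrix}
=(\Ham+\alpha_kI)^{-1}(\Ham-\bar\alpha_kI)\begin{bmatrix}I\\X_{k-1}\end{bmatrix},
\qquad X_k=N_kM_k^{-1},\qquad k=1,2,\ldots
\end{equation}
It breaks down if some $M_k$ is singular. Set
$$
\XX_k=\Range([I;X_k]),\qquad \XX_+=\Range([I;X_+]),\qquad
r_k(z)=\prod_{j=1}^k\frac{z-\bar\alpha_j}{z+\alpha_j}.
$$
Since $[M_k;N_k]=[I;X_k]M_k$, the normalization does not change the space. Thus,
if $M_1,\ldots,M_k$ are nonsingular,
\begin{equation}\label{eqn:space}
\XX_k=r_k(\Ham)\,\XX_0 .
\end{equation}

\section{Convergence analysis}\label{sec:conv}
We begin with the quantities that appear in the bound. Take a block Schur form
$$
Q^*\Ham Q=\begin{bmatrix}T_{11}&T_{12}\\0&T_{22}\end{bmatrix},\qquad
\sigma(T_{11})\subset\CC_-,\quad \sigma(T_{22})\subset\CC_+,
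$$
with $Q=[Q_1,Q_2]$ unitary, so that $\Range(Q_1)=\XX_+$. The two spectra are
disjoint, hence
$$
\sep(T_{11},T_{22})=\min_{L\ne0}\frac{\|T_{11}L-LT_{22}\|_F}{\|L\|_F}>0 .
$$
The matrix $r_k(T_{11})$ is nonsingular, because the zeros of $r_k$ lie in
$\CC_+$. In \cite{LS}, the matrices $r_k(T_{22})$ and $r_k(T_{11})^{-1}$ are
written as $\prod_{i=k}^1T_{22(i)}$ and $\prod_{i=1}^kT_{11(i)}^{-1}$.

Let $P$ be the spectral projector of $\Ham$ for the eigenvalues in $\CC_-$. It
commutes with $\Ham$ and has range $\XX_+$. The left stable invariant subspace,
denoted by $D_n(\Ham^*)$ in \cite{LS}, is $\DD=\Range(P^*)=(\ker P)^\perp$.

Finally, let $\Pi_{\mathcal U}$ be the orthogonal projector onto a subspace
$\mathcal U$. For subspaces of equal dimension we use the standard identity
\cite[Theorem 2.6.1]{GVL}
\begin{equation}\label{eqn:dist}
\dist(\mathcal U,\mathcal V):=\|\Pi_{\mathcal U}-\Pi_{\mathcal V}\|
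=\max_{v\in\mathcal V,\ \|v\|=1}\|(I-\Pi_{\mathcal U})v\| .
\end{equation}

\begin{theorem}\label{th:conv}
Let $d_0=\dist(\XX_+,\XX_0)$ and $d=\dist(\DD,\XX_0)$. Suppose that $d<1$ and that
$M_1,\ldots,M_k$ are nonsingular. Then
\begin{equation}\label{eqn:bound}
\dist(\XX_+,\XX_k)\le\frac{d_0\,\|P\|}{\sqrt{1-d^2}}\,
\|r_k(T_{22})\|\,\|r_k(T_{11})^{-1}\| ,
\end{equation}
and $\|P\|\le 1+\|T_{12}\|_F/\sep(T_{11},T_{22})$.
\end{theorem}

\begin{proof}
Let $u\in\XX_k$ be a unit vector. By (\ref{eqn:space}), $u=r_k(\Ham)v$ for some
$v\in\XX_0$. From $Q_2^*\Ham=T_{22}Q_2^*$ and (\ref{eqn:dist}) we get
$$
\|Q_2^*u\|=\|r_k(T_{22})Q_2^*v\|\le d_0\,\|r_k(T_{22})\|\,\|v\| .
$$
The vector $v-Pv\in\ker P$ is orthogonal to $\DD$. Hence, by (\ref{eqn:dist}) and
Pythagoras' theorem,
$$
\sqrt{1-d^2}\,\|v\|\le\|\Pi_\DD v\|=\|\Pi_\DD Pv\|\le\|Pv\| .
$$
Moreover $Pu=r_k(\Ham)Pv$, and $r_k(\Ham)$ acts on $\XX_+$ as $r_k(T_{11})$ in the
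orthonormal basis $Q_1$. Therefore
$$
\|Pv\|\le\|r_k(T_{11})^{-1}\|\,\|Pu\|\le\|r_k(T_{11})^{-1}\|\,\|P\| .
$$
Chaining the three inequalities and maximizing over $u$ gives (\ref{eqn:bound}).

The estimate of $\|P\|$ is classical. As $P$ projects onto $\Range(Q_1)$, we have
$Q^*PQ=[I,L;0,0]$ for some $L$. The $(1,2)$ block of $\Ham P=P\Ham$ reads
$T_{11}L-LT_{22}=T_{12}$, so
$\|P\|\le1+\|L\|_F\le1+\|T_{12}\|_F/\sep(T_{11},T_{22})$.
\end{proof}

We now compare this result with \cite[Theorem 4.1]{LS}. Let $[I;X_0]=U_0R_0$ be a
thin QR factorization. Under the hypotheses of Theorem~\ref{th:conv}, the
assertion printed there is
\begin{equation}\label{eqn:printed}
\begin{aligned}
\dist(\XX_+,\XX_k)&\le\gamma\,\|r_k(T_{22})\|\,\|r_k(T_{11})^{-1}\|,\\
\gamma&=\frac{\|R_0^{-1}\|}{\sqrt{1-d^2}}
\left(1+\frac{\|T_{12}\|_F}{\sep(T_{11},T_{22})}\right).
\end{aligned}
\end{equation}
When the recursion for $W_k=Q_2^*[I;X_k]$ is unrolled in the appendix of
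\cite{LS}, the factor $W_0$ is omitted. With this factor in place, that argument
gives the constant $\gamma\|W_0\|$.

\begin{corollary}\label{cor:printed}
Under the hypotheses of Theorem~\ref{th:conv}, inequality (\ref{eqn:printed})
holds with $\gamma\|W_0\|$ in place of $\gamma$. It holds as printed if
$d_0\le\|R_0^{-1}\|$, and in particular if $X_0$ is singular.
\end{corollary}

\begin{proof}
We have $d_0=\|Q_2^*U_0\|=\|W_0R_0^{-1}\|\le\|W_0\|\,\|R_0^{-1}\|$. If $X_0$ is
singular, then $R_0^*R_0=I+X_0^*X_0$ has smallest eigenvalue one, so
$\|R_0^{-1}\|=1\ge d_0$. All claims now follow from Theorem~\ref{th:conv}.
\end{proof}

The next example shows that (\ref{eqn:printed}) cannot hold for all $X_0$. It also
shows that the constant in (\ref{eqn:bound}) cannot be reduced by a uniform factor.

\begin{example}\label{ex:scalar}
{\rm
Take $n=1$, $A=-3$, $F=G=4$, $X_0=3$ and $\alpha_j=15$ for all $j$. The matrix
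$\Ham$ is symmetric, with eigenvectors $[2;1]$ and $[-1;2]$ for the eigenvalues
$-5$ and $5$. Thus $T_{12}=0$, $\|P\|=1$ and $\DD=\XX_+$. Since
$[1;3]=[2;1]+[-1;2]$, we find $d=d_0=1/\sqrt2$, while $\|R_0^{-1}\|=1/\sqrt{10}$.
From $r_k(-5)=(-2)^k$ and $r_k(5)=(-2)^{-k}$ we see that
$r_k(\Ham)[1;3]$ is a nonzero multiple of $[2;1]+4^{-k}[-1;2]$. Its first entry
never vanishes, so there is no breakdown, and
$$
\dist(\XX_+,\XX_k)=\frac{4^{-k}}{\sqrt{1+16^{-k}}} .
$$
The right-hand side of (\ref{eqn:printed}) is $4^{-k}/\sqrt5$, which is too small
for every $k$. The right-hand side of (\ref{eqn:bound}) is $4^{-k}$, which is
asymptotically exact.
}
\end{example}

For the bound to imply convergence, the shifts must not approach the imaginary
axis or infinity too quickly. The non-Blaschke condition of Massoudi, Opmeer and
Reis \cite{MOR} is sufficient.

\begin{corollary}
Suppose that $d<1$, that the iteration never breaks down, and that
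$\sum_{j}\Re(\alpha_j)/(1+|\alpha_j|^2)=\infty$. Then $X_k\to X_+$.
\end{corollary}

\begin{proof}
Let $\Gamma\subset\CC_+$ be a circle enclosing $\sigma(T_{22})$ and
$\sigma(-T_{11}^*)$. There is $c>0$ such that, for all $z\in\Gamma$ and all $j$,
$$
1-\left|\frac{z-\bar\alpha_j}{z+\alpha_j}\right|^2
=\frac{4\,\Re(z)\,\Re(\alpha_j)}{|z+\alpha_j|^2}
\ge c\,\frac{\Re(\alpha_j)}{1+|\alpha_j|^2}.
$$
Hence $r_k\to0$ uniformly on $\Gamma$. By Cauchy's formula, both $r_k(T_{22})$ and
$r_k(T_{11})^{-1}=r_k(-T_{11}^*)^*$ tend to zero, so
$\Pi_{\XX_k}\to\Pi_{\XX_+}$ by (\ref{eqn:bound}). The first block column of the
orthogonal projector onto $\Range([I;X])$ is $[I;X](I+X^*X)^{-1}$, and therefore
$X_k\to X_+$.
\end{proof}

\section{Subspace iteration and Galerkin projection}\label{sec:gal}
We turn to \cite[Theorem 6.4]{LS}. In this section $A$ is stable, $X_0=0$, and
$G=C^*C$ with $C$ a row vector. Define
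$$
v_j=(-A^*+\alpha_jI)^{-1}C^*,\qquad V_k=[v_1,\ldots,v_k],\qquad
T_k(i,j)=\frac{1+v_i^*Fv_j}{\bar\alpha_i+\alpha_j},\quad i,j\le k .
$$
As in \cite{LS}, the rational Krylov basis $V_k$ is taken to have full column
rank, which forces the shifts to be distinct. The matrix $T_k$ is Hermitian. With
$\ba_k={\rm diag}(\alpha_1,\ldots,\alpha_k)$ and $\bone=[1;\ldots;1]$, the
definitions read
\begin{equation}\label{eqn:VT}
A^*V_k=V_k\ba_k-C^*\bone^*,\qquad
\ba_k^*T_k+T_k\ba_k=V_k^*FV_k+\bone\bone^* .
\end{equation}
The following closed form is due to Lin and Simoncini. We read it off directly
from (\ref{eqn:space}).

\begin{proposition}\label{prop:closed}
In the setting of this section, if $M_1,\ldots,M_k$ are nonsingular, then $T_k$ is
nonsingular and $X_k=V_kT_k^{-1}V_k^*$. The condition on $M_1,\ldots,M_k$ always
holds when $F\succeq0$.
\end{proposition}

\begin{proof}
The poles of $r_k$ are simple, so $r_k(z)=1+\sum_jc_j/(z+\alpha_j)$ for some
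scalars $c_j$. Given $x_0\in\CC^n$, set
$[\xi_j;\eta_j]=c_j(\Ham+\alpha_jI)^{-1}[x_0;0]$ and $y_j=C\xi_j$. The two block
rows of this linear system give
$$
\eta_j=v_jy_j,\qquad (A+\alpha_jI)\xi_j-Fv_jy_j=c_jx_0 .
$$
Multiply the second equation by $v_i^*/(\bar\alpha_i+\alpha_j)$ and use
$v_i^*A=\bar\alpha_iv_i^*-C$:
$$
v_i^*\xi_j-T_k(i,j)\,y_j=\frac{c_j}{\bar\alpha_i+\alpha_j}\,v_i^*x_0 .
$$
Now sum over $j$. The coefficients on the right add up to
$r_k(\bar\alpha_i)-1=-1$. With $x=x_0+\sum_j\xi_j$ and $y=[y_1;\ldots;y_k]$ we
obtain
\begin{equation}\label{eqn:xy}
r_k(\Ham)\begin{bmatrix}x_0\\0\end{bmatrix}=\begin{bmatrix}x\\V_ky\end{bmatrix},
\qquad T_ky=V_k^*x .
\end{equation}
If $M_1,\ldots,M_k$ are nonsingular, then by (\ref{eqn:space}) every vector
$[x;X_kx]$ arises in this way. Since $V_k^*$ is onto, so is $T_k$, and
$X_kx=V_kT_k^{-1}V_k^*x$ for all $x$.

Let $F\succeq0$. The functions $e^{-\alpha_jt}$ are linearly independent, so
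$$
T_k=\int_0^\infty e^{-t\ba_k^*}(V_k^*FV_k+\bone\bone^*)e^{-t\ba_k}\,dt\succ0 .
$$
Also $r_k(\Ham)$ is nonsingular, because $\sigma(\Ham)$ is symmetric about the
imaginary axis and contains no $-\alpha_j$. Thus $x=0$ in (\ref{eqn:xy}) forces
$y=0$ and then $x_0=0$. In other words, the top block of $r_k(\Ham)[I;0]$ is
nonsingular. In the absence of an earlier breakdown this block is
$M_k\cdots M_1$, and the last claim follows by induction.
\end{proof}

Since $V_k$ has full column rank, $X_k$ determines $T_k$. Hence $T_k$ is the
matrix that is defined recursively in \cite[section 6]{LS}. The remaining step
is essentially the computation of \cite{LS}, which we arrange around one identity
for the closed-loop matrix. Related identities appear in \cite{BF,Z}.

\begin{theorem}\label{th:gal}
In the setting of this section, let $M_1,\ldots,M_k$ be nonsingular. Put
$\Res_k=A^*X_k+X_kA-X_kFX_k+G$, $V_k^\dagger=(V_k^*V_k)^{-1}V_k^*$,
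$K_k=V_k^\dagger A^*V_k$ and $g_k=V_k^\dagger C^*$. The following are equivalent:
\begin{enumerate}
\item[$(i)$] $V_k^*\Res_kV_k=0$;
\item[$(ii)$] $g_k=T_k^{-1}\bone$;
\item[$(iii)$] $\ba_k^*T_k+T_kK_k-V_k^*FV_k=0$.
\end{enumerate}
When they hold, the eigenvalues of $V_k^\dagger(A^*-X_kF)V_k$ are
$-\bar\alpha_1,\ldots,-\bar\alpha_k$.
\end{theorem}

\begin{proof}
We drop the index $k$ and set $w=C^*-VT^{-1}\bone$. Substituting both relations
(\ref{eqn:VT}) into $A^*V-VT^{-1}V^*FV$ gives
\begin{equation}\label{eqn:loop}
(A^*-XF)V=-VT^{-1}\ba^*T-w\bone^* .
\end{equation}
Multiply on the right by $T^{-1}V^*$, and add $C^*C$ and
$XA=VT^{-1}(\ba^*V^*-\bone C)$. The result is
$\Res=w(C-\bone^*T^{-1}V^*)=ww^*$. Thus $(i)$ means $V^*w=0$, that is,
$V^\dagger w=g-T^{-1}\bone=0$, which is $(ii)$. Multiplying (\ref{eqn:loop}) on the
left by $TV^\dagger$ gives
$$
\ba^*T+TK-V^*FV=-T(V^\dagger w)\bone^* ,
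$$
so $(iii)$ also means $V^\dagger w=0$. In that case (\ref{eqn:loop}) shows that
$V^\dagger(A^*-XF)V=-T^{-1}\ba^*T$.
\end{proof}

\begin{remark}
{\rm
Let $U$ be an orthonormal basis of $\Range(V_k)$ and write $X_k=UYU^*$. Condition
$(i)$ says that $Y$ solves the projected Riccati equation. Its closed-loop matrix
$U^*(A^*-X_kF)U$ then has the eigenvalues $-\bar\alpha_j\in\CC_-$. So $Y$ is the
stabilizing solution, which is unique \cite{LR}, and $X_k$ is the approximation of
the Galerkin rational Krylov method. The passivity of $A$, assumed in \cite{LS},
is not needed for this conclusion.

The proof of Theorem~\ref{th:gal} uses only (\ref{eqn:VT}) and
$X_k=V_kT_k^{-1}V_k^*$. It therefore also covers shifts for which
$\Ham+\alpha_jI$ is singular, where the low rank recursion of \cite{LS} extends
this formula by continuity as long as $T_k$ is nonsingular.
}
\end{remark}

\section{Conclusions}
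Both main results of \cite{LS} follow quickly from the identity
$\XX_k=r_k(\Ham)\XX_0$. Pulling back one vector gives the convergence bound
whenever $d<1$ and there is no breakdown. The resulting constant is no larger than
the printed one for singular $X_0$, and it corrects the printed one in general.
In the setting of section~\ref{sec:gal}, expanding $r_k$ in partial fractions gives
the closed form of the iterate, and with it the Galerkin criterion.

\begin{thebibliography}{99}

\bibitem{BBKS}
P.~Benner, Z.~Bujanovi\'c, P.~K\"urschner, and J.~Saak,
{\em RADI: a low-rank ADI-type algorithm for large scale algebraic Riccati
equations}, Numer. Math., 138 (2018), pp.~301--330.

\bibitem{BF}
C.~Bertram and H.~Fa{\ss}bender,
{\em Riccati ADI: Existence, uniqueness and new iterative methods},
arXiv:2004.11212, 2020.

\bibitem{DKS}
V.~Druskin, L.~Knizhnerman, and V.~Simoncini,
{\em Analysis of the rational Krylov subspace and ADI methods for solving the
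Lyapunov equation}, SIAM J. Numer. Anal., 49 (2011), pp.~1875--1898.

\bibitem{GVL}
G.~H. Golub and C.~F. Van Loan,
{\em Matrix Computations}, 3rd ed., Johns Hopkins University Press, Baltimore, 1996.

\bibitem{GL}
Z.-C. Guo and X.~Liang,
{\em Flexible fixed-point iterations for continuous-time algebraic Riccati
equations in $H^\infty$ control}, arXiv:2612.30775, 2026.

\bibitem{LR}
P.~Lancaster and L.~Rodman,
{\em Algebraic Riccati Equations}, Oxford University Press, Oxford, 1995.

\bibitem{LS}
Y.~Lin and V.~Simoncini,
{\em A new subspace iteration method for the algebraic Riccati equation},
arXiv:1307.3843, 2013. Journal version: Numer. Linear Algebra Appl., 22 (2015),
pp.~26--47.

\bibitem{MOR}
A.~Massoudi, M.~R. Opmeer, and T.~Reis,
{\em Analysis of an iteration method for the algebraic Riccati equation},
SIAM J. Matrix Anal. Appl., 37 (2016), pp.~624--648.

\bibitem{Saad}
Y.~Saad,
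{\em Numerical Methods for Large Eigenvalue Problems}, revised ed., SIAM,
Philadelphia, 2011.

\bibitem{WE}
D.~S. Watkins and L.~Elsner,
{\em Convergence of algorithms of decomposition type for the eigenvalue problem},
Linear Algebra Appl., 143 (1991), pp.~19--47.

\bibitem{Z}
U.~Zulfiqar,
{\em G-RADI: A low-rank ADI algorithm for general-form large-scale continuous-time
algebraic Riccati equations}, arXiv:2604.06556, 2026.

\end{thebibliography}

\end{document}
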